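# A Sharp Threshold of log₂ p Folds for Support Recovery by Bilevel Hyperparameter Optimization in Gaussian Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel learning of feature-wise elastic-net weights with the $K$-fold cross-validation error as upper-level objective. A weight vector is *starvation-free* if it admits no descent direction, even after every unused weight has been lowered to its biactive value. We consider Gaussian linear models with $p$ features and $s\le p/2$ nonzero coefficients. We assume a well-conditioned covariance, a small ridge term, $K=O(\log p)$, $N\gg(s+\log\log p)\log^3p$ samples, and a minimum signal strength. We prove that a starvation-free point with the true sign pattern exists with probability $\exp(-(p-s)2^{1-K})+o(1)$. Exact recovery therefore has a sharp threshold at $K=\log_2p$, and no irrepresentability condition is needed. Above the threshold, and under a signal condition stronger by logarithmic factors, this point is the sparsest starvation-free point with high probability. A stepwise algorithm then finds it without knowing the noise level, the sparsity or the covariance. In contrast, with high probability no global minimizer has the true sign pattern, and with ridge weights at least 30% of the noise features give descent at the oracle fit.

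**Keywords:** Bilevel Optimization, Nonsmooth Analysis, Cross-Validation, Support Recovery

**MSC Classification:** 90C26, 49J52, 62J07, 90C31

## 1 Introduction

This paper concerns sparse variational models with one regularization weight per feature:

$$\min_{y\in\mathbb R^p}\ F(y)+\sum_{j=1}^p\lambda_j|y_j|,$$

where $F$ is a strongly convex data fidelity term. A grid search over $p$ weights is out of reach, so the weights are learned from a bilevel problem. We use the ordinary $K$-fold cross-validation error at the upper level:

$$\begin{aligned}\min_{\lambda\in\mathbb R^p_+}\quad&\Phi(\lambda):=\frac1K\sum_{k=1}^KL_k(y^k(\lambda))\\ \text{s.t.}\quad&y^k(\lambda)=\arg\min_y\Big\{F_k(y)+\sum_j\lambda_j|y_j|\Big\}.\end{aligned}\tag{1}$$

Here $L_k$ is the loss on fold $k$, and $F_k$ is the loss on the other folds plus a fixed ridge term.

When the weight of a feature is large, $\Phi$ is locally constant in that weight, however relevant the feature is. Implicit differentiation on the current support [2, 3] cannot detect such a feature. Pérez-Aros, Vilches and Villacís [1] call this *gradient starvation*. They extract subgradient information at *biactive* coordinates, where the coefficient is zero and the weight is exactly at its activation level. Such a coordinate is admitted when a sign-consistency condition holds. Their experiments, which use one validation split, show improved support recovery.

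No recovery guarantee accompanies these experiments, and there is reason for doubt. A rule that admits hidden relevant features may also admit noise features, which are far more numerous. The question is whether the bilevel problem, once starvation is removed, has a stationary point with the true support, and whether that point can be recognized.

For Gaussian regression under Assumptions 1–3 below, the answer depends on the number of folds. Such a point exists with probability

$$\exp\big(-(p-s)\,2^{1-K}\big)+o(1),$$

where $s$ is the number of relevant features. Under the stronger signal condition (5), every starvation-free point with at most $s$ features has the true signs, with high probability.

The mechanism is as follows. Let $z_1,\dots,z_K$ be the correlations of a noise feature with the noise in the $K$ folds. Training problem $k$ sees $\sum_{i\ne k}z_i$, and its validation loss sees $z_k$. As the weight decreases, the feature enters first in the problem with the largest $|\sum_{i\neq k}z_i|$. That problem leaves out the fold most opposed to the feature, and this same fold then validates it. The entry lowers $\Phi$ only if all the $z_k$ have the same sign. Thus the kink of the $\ell_1$ penalty makes cross-validation perform a sign test of level $2^{1-K}$.

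### 1.1 On variable selection by cross-validation

Minimizing a cross-validation error is known to select too many variables. Shao [4] proved this for leave-one-out validation and obtained consistency by letting the training fraction vanish. Feng and Yu [5] developed that remedy in high dimensions. Lei [6] keeps conventional splits and adds a calibrated significance test, which gives consistency in fixed dimension. Here the objective is unmodified and the training fraction tends to one above the threshold.

For problems with many penalties, Feng and Simon [7] bound the prediction error caused by tuning. Červinka [8] shows that, with one split and feature-wise weights, the optimal value is the same for ridge, $\ell_1$ and other separable convex penalties. Neither work proves support recovery. We are not aware of an earlier recovery theorem for (1).

Several ingredients have precedents. Local minima of cross-validation functions were studied in bandwidth selection [9], where choosing the largest one is a familiar recommendation. The probability $2^{1-K}$ is that of the classical sign test, and it underlies the confidence regions of [10]. Sign agreement across a data split is used for selection in [11]. Recovery without the irrepresentability condition of the Lasso [12] is also achieved by stepwise methods with a threshold calibrated to the noise [13]. Our contribution is to show that the stationarity conditions of (1) already contain such a test and calibrate it.

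The paper is organized as follows:

- Section 2 collects facts about the lower-level solution maps and Gaussian vectors.
- Section 3 proves the threshold (Theorem 2) and identifies the sparsest starvation-free points (Theorem 3).
- Section 4 gives an algorithm that finds the recovering point (Theorem 12).
- Section 5 shows that global minimization and ridge weights behave differently (Theorem 13).

## 2 Preliminaries from Convex Analysis and Gaussian Probability

We write $\|\cdot\|$ for the Euclidean and operator norms and $\odot$ for the componentwise product. Vectors indexed by a subset of $\{1,\dots,p\}$ are extended by zero.

### 2.1 The lower-level solution maps

The data $A\in\mathbb R^{N\times p}$, $b\in\mathbb R^N$ are split into $K\ge2$ folds $(A_k,b_k)$ of $m=N/K$ rows. Put $n=N-m$. For a fixed $\alpha>0$, define

$$L_k(y)=\frac{\|A_ky-b_k\|^2}{2m},\qquad F_k=\frac1{K-1}\sum_{i\ne k}L_i+\frac\alpha2\|\cdot\|^2,\qquad F_0=\frac1K\sum_iL_i+\frac\alpha2\|\cdot\|^2.$$

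Let $Q_k=\nabla^2L_k$ and $H_k=\nabla^2F_k$. Unless stated otherwise, $k$ ranges over $1,\dots,K$. With $y^k=y^k(\lambda)$ and $g^k=-\nabla F_k(y^k)$, the optimality conditions read

$$g^k_j=\lambda_j\operatorname{sign}y^k_j\ \text{ if }y_j^k\ne0,\qquad |g^k_j|\le\lambda_j\ \text{ if }y^k_j=0.\tag{2}$$

By strong convexity, $y^k(\cdot)$ is Lipschitz. By (2), its graph is a finite union of polyhedra, so it is piecewise affine. Hence $\Phi$ has a directional derivative $\Phi'(\lambda;d)$ in every feasible direction.

The same holds for the problems *restricted to* a set $W$, in which $y$ must vanish off $W$. Suppose that all $y^k(\lambda)$ are supported in $W$, and that $y^k+hu^k$ solves the restricted problem with weights $\lambda_W+hd_W$ for small $h\ge0$. By (2), it also solves the full problem with weights $\lambda+hd$ if we set

$$d_j=\max_k|(H_ku^k)_j|\qquad(j\notin W).\tag{3}$$

For $j\notin S$, let $e_S^{k,j}$ be the vector supported in $S\cup\{j\}$ with $j$-th entry $1$ and $(H_ke_S^{k,j})_S=0$. Since $H_{k,SS}$ is invertible,

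$$(H_kw)_S=0\quad\Longrightarrow\quad w=\sum_{j\notin S}w_j\,e^{k,j}_S.\tag{4}$$

### 2.2 Gaussian vectors

Fix a constant $\kappa\ge2$. We use three standard facts. For the first two see [14], and for Mehler's formula (G3) see [15].

- **(G1)** Let $Q$ be the empirical second-moment matrix of $m$ independent $\mathcal N(0,\Sigma')$ vectors in $\mathbb R^d$, with $\|\Sigma'\|\le\kappa$. If $d+u\le m$, then $\|Q-\Sigma'\|\le C_\kappa\sqrt{(d+u)/m}$ with probability at least $1-2e^{-u}$.
- **(G2)** A centered Gaussian vector in $\mathbb R^d$ with covariance at most $a^2I$ has norm at most $a(\sqrt d+\sqrt{2u})$ with probability at least $1-e^{-u}$.
- **(G3)** Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb E\,z'z^\top=rI$. If $f\in L^2$ has Hermite components $f_q$ of degree $q$, then $\operatorname{Cov}(f(z),f(z'))=\sum_{q\ge1}r^q\|f_q\|_{L^2}^2$.

Call a vector *unanimous* if all its entries have the same sign. The next lemma is proved in Appendix A.

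**Lemma 1** *Let $z_1,\dots,z_M\in\mathbb R^K$ be centered and jointly Gaussian, with $\mathbb E\,z_jz_{j'}^\top=R_{jj'}\Omega$. Here $\Omega$ is a positive diagonal matrix and $R$ is a correlation matrix with spectrum in $[\kappa^{-2},\kappa^2]$.*

*(i) If $B=-B$ is a Borel set, then $Z_B=\#\{j:z_j\in B\}$ satisfies $\operatorname{Var}Z_B\le\kappa^4\,\mathbb EZ_B$.*

*(ii) If $M\to\infty$ and $M2^{1-K}\to\Lambda_0<\infty$, then the probability that no $z_j$ is unanimous tends to $e^{-\Lambda_0}$.*

## 3 Bilevel cross-validation for sparse models

We let $p\to\infty$. All parameters except $\kappa$, and a constant $c$ introduced below, may depend on $p$. "With high probability" (w.h.p.) means with probability tending to one. We write $a\lesssim b$ if $a\le Cb$ for large $p$, with $C$ depending only on $\kappa$ and $c$. We write $a\gg b$ if $a/b\to\infty$.

**Assumption 1** We have $b=A\beta+\varepsilon$. The rows of $A$ are independent $\mathcal N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $A$. The support $J$ of $\beta$ has size $1\le s\le p/2$.

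Put $\ell=\log p$, $\bar s=s+\log\ell$, $\theta=\operatorname{sign}\beta_J$ and $\beta_{\min}=\min_{j\in J}|\beta_j|$.

**Assumption 2** We have $2\le K\le\kappa\ell$ and $N\gg\bar s\ell^3$. The ridge parameter satisfies $0<\alpha\le2/N$ and $\alpha\|\beta\|\le\sigma/\sqrt N$.

**Assumption 3** We have $\beta_{\min}\gg\sigma\big(\sqrt{\ell/N}+\bar s/N\big)$.

The choice $\alpha=1/n$ of [1] is allowed when $\|\beta\|\le\sigma\sqrt N/2$. The paired hidden and distractor features of [1] satisfy the covariance condition for any fixed correlation below one.

Local minimality alone is a weak requirement in (1), since every sufficiently large $\lambda$ is a local minimizer. The following definition removes these flat directions.

**Definition 1 (Starvation-free point)** Let $U(\lambda)=\bigcup_k\operatorname{supp}y^k(\lambda)$ and $\lambda^\flat_j=\max_k|g^k_j|$. We call $\lambda$ *starvation-free* if $\Phi'(\lambda^\flat;d)\ge0$ for every feasible direction $d$. We say that $\lambda$ *recovers* $\beta$ if $\operatorname{sign}y^k(\lambda)=\operatorname{sign}\beta$ for all $k$.

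By (2), $\lambda^\flat$ is the smallest weight vector that gives the same $K$ solutions as $\lambda$. It agrees with $\lambda$ on $U(\lambda)$, and it makes every other feature biactive in at least one training problem. Every global minimizer of $\Phi$ is starvation-free.

**Theorem 2** *Let Assumptions 1–3 hold and put $\Lambda=(p-s)2^{1-K}$. Then*

$$\mathbb P(\text{some starvation-free }\lambda\text{ recovers }\beta)=e^{-\Lambda}+o(1).$$

*This probability tends to one if and only if $K-\log_2p\to+\infty$, and to zero if and only if $K-\log_2p\to-\infty$. Moreover, w.h.p. all such $\lambda$ are local minimizers of $\Phi$, have the same lower-level solutions, and satisfy $\max_k\|y^k(\lambda)-\beta\|\lesssim\sigma\sqrt{\bar s/N}$.*

To recognize this point among the other starvation-free points, we assume

$$\beta_{\min}\gg\sigma\big(\ell^2/\sqrt N+\ell\bar s/N\big).\tag{5}$$

Let $t(\lambda)$ be the number of $j\in J$ such that $\operatorname{sign}y^k_j(\lambda)\ne\theta_j$ for some $k$.

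**Theorem 3** *Let Assumptions 1, 2 and (5) hold, and fix $c\ge1$. Then w.h.p. every starvation-free $\lambda$ with $t(\lambda)\ge1$ satisfies $|U(\lambda)\setminus J|>c\,t(\lambda)$, and every starvation-free $\lambda$ with $|U(\lambda)|\le s$ recovers $\beta$. Consequently:*

*(i) If $K-\log_2p\to+\infty$, then w.h.p. the starvation-free points with the fewest features are exactly those that recover $\beta$.*

*(ii) If $K-\log_2p\to-\infty$, then w.h.p. every starvation-free point uses more than $s$ features.*

### 3.1 A sign test at biactive coordinates

**Definition 2 (Sign test)** Let $S\supseteq U(\lambda)$ and $j\notin S$. The *validation score* of $j$ in fold $k$ is $v^k_j=-\langle\nabla L_k(y^k),e_S^{k,j}\rangle$. Fold $k$ is *critical* for $j$ if $|g^k_j|=\lambda_j^\flat$. Feature $j$ *passes* if $g^k_jv^k_j>0$ in every critical fold. It *fails* if $g_j^kv_j^k<0$ in every critical fold.

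The number $v^k_j$ is a positive multiple of the $j$-th adjoint variable for the working set $S\cup\{j\}$. Thus $g^k_jv^k_j>0$ is the sign-consistency condition of [1, Definition 2], applied in fold $k$.

**Proposition 4** *Suppose that all $y^k(\lambda)$ have the same sign vector, with support $S$. Let $\Phi_S$ be the objective of (1) restricted to $S$.*

*(i) If $\lambda$ is starvation-free, then $\lambda_S$ is stationary for $\Phi_S$ on $\mathbb R^S_+$ and no $j\notin S$ passes.*

*(ii) If $\lambda_S$ is a local minimizer of $\Phi_S$ and every $j\notin S$ fails, then $\lambda$ is a starvation-free local minimizer of $\Phi$.*

*Proof* (i) Stationarity follows from (3) with $W=S$. Suppose that $j$ passes. Lower $\lambda^\flat_j>0$ at unit speed, keep the weights on $S$, and use (3) with $W=S\cup\{j\}$. By (2), the solution of a noncritical fold does not move. The solution of a critical fold has velocity $\operatorname{sign}(g^k_j)\,e/\langle e,H_ke\rangle$, where $e=e^{k,j}_S$. Its loss therefore has derivative $-\operatorname{sign}(g^k_j)v^k_j/\langle e,H_ke\rangle<0$, a contradiction.

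(ii) Let $\lambda'$ be close to $\lambda$. Let $y'=y^k(\lambda')$, and let $y''$ solve the $k$-th problem restricted to $S$ at $\lambda'_S$. Both keep their signs on $S$, so $(H_k(y'-y''))_S=0$ by (2). Convexity and (4) give

$$L_k(y')\ge L_k(y'')+\sum_{j\notin S}y'_j\,\langle\nabla L_k(y''),e^{k,j}_S\rangle.$$

By continuity, $y_j'\neq0$ is possible only if $k$ is critical for $j$ and $\operatorname{sign}y'_j=\operatorname{sign}g^k_j$. The inner product is close to $-v^k_j$, so every term of the sum is nonnegative. Hence $\Phi(\lambda')\ge\Phi_S(\lambda'_S)\ge\Phi(\lambda)$. The same argument applies at $\lambda^\flat$, so $\lambda$ is starvation-free. □

The next lemma is a stable form of the mechanism described in the introduction.

**Lemma 5** *Let $z,\hat g,\hat v\in\mathbb R^K$, $\chi\in\mathbb R$ and $\rho>0$ satisfy*

$$\Big|\hat g_k-\chi-\sum_{i\ne k}z_i\Big|\le\rho,\qquad|\hat v_k-z_k|\le\rho\qquad\text{for all }k.\tag{6}$$

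*(i) If $\min z<-3\rho$ and $\max z>3\rho$, then $\hat g_k\hat v_k<0$ for every $k$ that maximizes $|\hat g_k|$.*

*(ii) If $|\chi|\le K\rho$, and either $\min z>3\rho$ or $\max z<-3\rho$, then $\hat g_k\hat v_k>0$ for all $k$.*

*Proof* (i) We have $\hat g\ne0$, since otherwise $\max z-\min z\le2\rho$. Let $k$ maximize $|\hat g_k|$. By symmetry, assume $\hat g_k>0$. Then $\hat g_k\ge\hat g_i$ for all $i$, so $z_k\le\min z+2\rho<-\rho$. Hence $\hat v_k<0$.

(ii) If $\min z>3\rho$, then $\hat v_k>0$ and $\hat g_k>3(K-1)\rho-K\rho-\rho\ge0$. The other case is symmetric. □

### 3.2 The optimal weights on the true support

For $0\le k\le K$, let $\hat\beta^k$ minimize $F_k$ among vectors supported in $J$, and put $\Pi_k=\nabla F_k(\hat\beta^k)$. Thus $(\Pi_k)_J=0$. For $k\ge1$, let $\varepsilon_k$ be the noise in fold $k$, and put

$$\Gamma_k=\nabla L_k(\hat\beta^k),\qquad\xi_k=\frac{A_k^\top\varepsilon_k}{m},\qquad\omega_k^2=\frac{\|\varepsilon_k\|^2}{\sigma^2m}.$$

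We use the scales $\eta=\sqrt{\bar s/N}$ and $\gamma=\sigma(\eta^2+N^{-1/2})\lesssim\sigma\eta$. The following estimates are proved in Appendix B.

**Lemma 6** *Fix $c\ge1$. Under Assumptions 1 and 2, there is a deterministic $\delta$ with $\sqrt K\delta\to0$ such that the following hold w.h.p.*

- **(E1)** *For every $W$ with $|W|\le6cs$, the $W\times W$ blocks of $Q_1,\dots,Q_K,H_0,\dots,H_K$ are within $\delta$ of $\Sigma_{WW}$. In particular, their spectra lie in $[1/(2\kappa),2\kappa]$.*
- **(E2)** *For all $k$, $\|(Q_k-\Sigma)_{JJ}\|\lesssim\eta\sqrt K$ and $\|(\xi_k)_J\|\lesssim\sigma\eta\sqrt K$. Also $\|K^{-1}\sum_k(\xi_k)_J\|\lesssim\sigma\eta$ and $\sum_k(\omega_k^2-1)^2\le\sqrt{K/m}=o(1)$.*
- **(E3)** *For $0\le k\le K$, $\|\hat\beta^k-\beta\|_\infty+\|\Pi_k\|_\infty\lesssim\sigma\sqrt{\ell/N}$.*
- **(E4)** *For all $k$, all $C\subsetneq J$, and all $W\supseteq J$ with $|W\setminus J|\le ct$, where $t=|J\setminus C|$,*
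$$\sum_{j\in W\setminus C}\langle\Gamma_k-\Pi_k,e_C^{k,j}\rangle^2\lesssim\sigma^2t\ell/m.$$

The event (E2) depends only on $(A_J,\varepsilon)$. The last estimate of the next lemma says that the validation gradients cancel to first order across the folds.

**Lemma 7** *On (E2), we have $\|\hat\beta^0-\beta\|\lesssim\sigma\eta$, $\|\hat\beta^k-\hat\beta^0\|\lesssim\sigma\eta/\sqrt K$ and $\|(\Gamma_k)_J\|\lesssim\sigma\eta\sqrt K$. Moreover,*

$$\Big\|\sum_kH_{k,CC}^{-1}(\Gamma_k)_C\Big\|\lesssim K\gamma\qquad\text{for every }C\subseteq J.\tag{7}$$

*Proof* Restrict all vectors and matrices to $J$. On (E2), the spectra of $Q_k$ and $H_k$ lie in $[1/(2\kappa),2\kappa]$ for large $p$. Since $H_k-H_0=(K^{-1}\sum_iQ_i-Q_k)/(K-1)$, we also have

$$\|H_k-H_0\|\lesssim\eta/\sqrt K,\qquad\|Q_k-H_k\|\lesssim\eta\sqrt K.\tag{8}$$

The first claim follows from $\hat\beta^0-\beta=H_0^{-1}(K^{-1}\sum_k\xi_k-\alpha\beta)$. It implies $\alpha\|\hat\beta^0\|\lesssim\sigma/\sqrt N$.

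Let $G_k=\nabla L_k(\hat\beta^0)+\alpha\hat\beta^0$. Then $\|G_k\|\lesssim\sigma\eta\sqrt K$ and $\sum_kG_k=0$. Hence $\nabla F_k(\hat\beta^0)=-G_k/(K-1)$, which gives

$$\hat\beta^k-\hat\beta^0=\frac{H_k^{-1}G_k}{K-1},\qquad\Gamma_k=\frac K{K-1}G_k-\alpha\hat\beta^0+\frac{(Q_k-H_k)H_k^{-1}G_k}{K-1}.$$

The second and third claims follow. The last two terms of $\Gamma_k$ have norm $\lesssim\gamma$. Finally,

$$\sum_kH_{k,CC}^{-1}(G_k)_C=\sum_k\big(H_{k,CC}^{-1}-H_{0,CC}^{-1}\big)(G_k)_C,$$

which has norm $\lesssim K\sigma\eta^2$ by (8). □

For $\mu\in\mathbb R^J$, define

$$\tilde y^k(\mu)=\hat\beta^k-H_{k,JJ}^{-1}\mu\quad(0\le k\le K),\qquad\tilde\Phi(\lambda_J)=\frac1K\sum_{k=1}^KL_k\big(\tilde y^k(\theta\odot\lambda_J)\big).\tag{9}$$

By (2), $\tilde y^k(\theta\odot\lambda_J)$ equals the solution restricted to $J$ whenever either vector has sign $\theta$.

**Proposition 8** *On (E2), $\tilde\Phi$ is a strongly convex quadratic, and its minimizer $\lambda^*_J$ over $\mathbb R^J_+$ satisfies $\|\lambda_J^*\|\lesssim\gamma$. Suppose that (E3) and Assumption 3 also hold, and extend $\lambda_J^*$ to $\lambda^*$ by sufficiently large weights off $J$. Then $\lambda^*$ recovers $\beta$, and $\|y^k(\lambda^*)-\beta\|\lesssim\sigma\eta$. Every starvation-free $\lambda$ that recovers $\beta$ has $\lambda_J=\lambda_J^*$.*

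*Proof* The Hessian of $\tilde\Phi$ has the spectrum of $K^{-1}\sum_kH_{k,JJ}^{-1}Q_{k,JJ}H_{k,JJ}^{-1}$, which is bounded below. By (7), $\|\nabla\tilde\Phi(0)\|\lesssim\gamma$. Thus $\tilde\Phi(\lambda_J^*)\le\tilde\Phi(0)$ implies $\|\lambda^*_J\|\lesssim\gamma$.

By (E3) and Assumption 3, each $\tilde y^k(\theta\odot\lambda_J^*)$ has sign $\theta$. The error bound follows from Lemma 7. If $\lambda$ recovers $\beta$, then $\Phi_J=\tilde\Phi$ near $\lambda_J$, so Proposition 4(i) gives the last claim. □

### 3.3 The scores of the noise features

For $j\notin J$, write the $j$-th column of $A$ as

$$A_Jw_j+\nu_j\zeta_j,\qquad w_j=\Sigma_{JJ}^{-1}\Sigma_{Jj},\qquad\nu_j^2=\Sigma_{jj}-\Sigma_{jJ}w_j\in[\kappa^{-1},\kappa].$$

The vectors $\zeta_j\sim\mathcal N(0,I_N)$ are jointly independent of $(A_J,\varepsilon)$, and $\mathbb E\zeta_j\zeta_{j'}^\top=R_{jj'}I$. The matrix $R$ is a normalized Schur complement of $\Sigma$, so its spectrum lies in $[\kappa^{-2},\kappa^2]$. Let $\zeta_{j,k}$ be the part of $\zeta_j$ in fold $k$, and define

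$$z_{jk}=\frac{\langle\zeta_{j,k},\varepsilon_k\rangle}{\sigma\sqrt m}.$$

Given $(A_J,\varepsilon)$, the vectors $z_j=(z_{jk})_k$ satisfy the hypotheses of Lemma 1 with $\Omega=\operatorname{diag}(\omega_k^2)$. The next result, proved in Appendix C, compares them with the actual scores.

**Proposition 9** *Let Assumptions 1 and 2 hold, and let $\mu$ be $0$ or $\theta\odot\lambda^*_J$. Evaluate $g^k_j$ and $v^k_j$ at the vectors $\tilde y^k(\mu)$ with $S=J$. There is a deterministic $\rho>0$ with $K\rho\to0$ such that w.h.p., for all $j\notin J$, the normalized scores*

$$\hat g_k=\frac{n\,g^k_j}{\nu_j\sigma\sqrt m},\qquad\hat v_k=\frac{\sqrt m\,v^k_j}{\nu_j\sigma}$$

*satisfy (6) with $z=z_j$ and some $\chi=\chi_j$. Moreover, w.h.p. $|\chi_j|\le K\rho$ for all $j$ outside an exceptional set of size $o(p)$ that depends only on $(A_J,\varepsilon)$.*

*Proof of Theorem 2* Condition on $(A_J,\varepsilon)$ satisfying (E2). Define

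$$B^-=\{z:\min z\ge-3\rho\ \text{ or }\ \max z\le3\rho\},\qquad B^+=\{z:\min z>3\rho\ \text{ or }\ \max z<-3\rho\}.$$

The entries of $z_j$ are independent centered Gaussians with variances near one. Since $K\rho\to0$,

$$\mathbb P(z_j\in B^\pm)=2\big(\tfrac12+O(\rho)\big)^K=2^{1-K}(1+o(1)).$$

Call $j\notin J$ *ambiguous* if $z_j\in B^-\setminus B^+$, or if $j$ is exceptional and $z_j\in B^-$. The expected number of ambiguous features is $o(\Lambda)$. By Proposition 9 and Lemma 5, w.h.p. every other $j\notin J$ passes if $z_j$ is unanimous and fails otherwise. This holds for both values of $\mu$.

Let $Z$ be the number of unanimous $z_j$. Its law does not depend on $\Omega$, and $\mathbb EZ=\Lambda$. It suffices to consider subsequences along which $\Lambda\to\Lambda_0\in[0,\infty]$.

*Case 1: $\Lambda_0<\infty$.* Then w.h.p. no feature is ambiguous. If $Z=0$, every noise feature fails, and $\lambda^*$ is starvation-free by Propositions 4(ii) and 8. If $Z>0$, some feature passes, and Propositions 4(i) and 8 exclude every starvation-free point that recovers $\beta$. By Lemma 1(ii), $\mathbb P(Z=0)\to e^{-\Lambda_0}$.

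*Case 2: $\Lambda_0=\infty$.* By Lemma 1(i), $Z/\Lambda\to1$ in probability. Hence w.h.p. some unanimous feature is not ambiguous. It passes, so no starvation-free point recovers $\beta$.

This proves the formula. The two equivalences follow from $p/2\le p-s\le p$. In both cases, w.h.p. a recovering starvation-free point exists only if every noise feature fails. The remaining claims then follow from Propositions 4(ii) and 8. □

**Remark 1** In Case 2, the number of passing noise features is asymptotic to $\Lambda$. With ten folds, about one noise feature in $512$ gives a descent direction at its biactive weight.

### 3.4 A descent direction when relevant features are missed

Theorem 3 concerns arbitrary weights. The $K$ solutions may then have different supports and many biactive coordinates. We handle all these cases with one direction, which shrinks the weights proportionally.

Let $W\supseteq U(\lambda)$. For small $h\ge0$, let $y^k+hu^k$ solve the problem restricted to $W$ with weights $(1-h)\lambda_W^\flat$. By (3), there is a feasible direction $d$ with

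$$K\,\Phi'(\lambda^\flat;d)=\sum_k\langle\nabla L_k(y^k),u^k\rangle.\tag{10}$$

**Lemma 10** *Let $j\in W$.*

*(i) If $y^k_j\ne0$ or $u^k_j\ne0$, then $(H_ku^k)_j=g^k_j=\lambda^\flat_j\operatorname{sign}(y^k_j+hu^k_j)$ for small $h>0$.*

*(ii) If $|g^k_j|=\lambda_j^\flat$, then $|(H_ku^k)_j|\ge\lambda^\flat_j$.*

*Proof* The negative gradient along the path is $g^k-hH_ku^k$. In case (i), its $j$-th entry equals $(1-h)\lambda_j^\flat$ times a fixed sign for small $h>0$. Comparing coefficients of $h$ gives the claim. In case (ii), use $|g^k_j-h(H_ku^k)_j|\le(1-h)\lambda_j^\flat$ and the triangle inequality. □

**Proposition 11** *Let (5) and (E1)–(E4) hold, and let $p$ be large. If $t=t(\lambda)\ge1$, $W\supseteq U(\lambda)\cup J$ and $|W\setminus J|\le ct$, then the derivative (10) is negative.*

*Proof* Suppose that it is nonnegative. Let $C$ be the set of $j\in J$ with $\operatorname{sign}y^k_j=\theta_j$ for all $k$, so that $|J\setminus C|=t$. Put

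$$\Delta_k=y^k-\hat\beta^k,\qquad D=\max_k\|\Delta_k\|,\qquad x=\Big(\sum_k\|u^k\|^2\Big)^{1/2}.$$

*Step 1 (The velocities are small).* We have $\nabla L_k(y^k)=\Gamma_k+Q_k\Delta_k$ and $-g^k=\Pi_k+H_k\Delta_k$. Lemma 10(i) gives $\langle g^k,u^k\rangle=\langle H_ku^k,u^k\rangle$. Nonnegativity of (10) and (E1) therefore imply

$$\frac{x^2}{2\kappa}\le\sum_k\langle\Gamma_k-\Pi_k,u^k\rangle+2\delta\sqrt K\,Dx.\tag{11}$$

The vector $g_C=g^k_C=\theta_C\odot\lambda_C$ does not depend on $k$, and $(H_ku^k)_C=g_C$. Hence $\|g_C\|\lesssim x/\sqrt K$. By (4),

$$u^k=H_{k,CC}^{-1}g_C+\sum_{j\in W\setminus C}u^k_j\,e_C^{k,j}.$$

Insert this into (11). The first term contributes $\lesssim\sqrt K\gamma x$, by (7) and $(\Pi_k)_C=0$. The second contributes $\lesssim\sigma\sqrt{Kt\ell/m}\,x$, by (E4) and the Cauchy–Schwarz inequality. We obtain

$$x\lesssim\sqrt K\delta D+\sqrt K\gamma+\sigma K\sqrt{t\ell/N},\tag{12}$$

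which also holds when $x=0$.

*Step 2 (The weights are small).* Every $j\in W$ has a fold with $|g^k_j|=\lambda^\flat_j$. Lemma 10(ii) gives

$$\|\lambda^\flat_W\|^2\le\sum_k\|(H_ku^k)_W\|^2\lesssim x^2.$$

*Step 3 (The solutions are close to the oracle fits).* We have $(H_k\Delta_k)_W=-g^k_W-(\Pi_k)_W$ and $\|g^k_W\|\le\|\lambda^\flat_W\|$. The vector $(\Pi_k)_W$ has at most $ct$ nonzero entries. By (E1) and (E3), $D\lesssim x+\sigma\sqrt{t\ell/N}$. Since $\sqrt K\delta\to0$, (12) yields

$$D\lesssim\sqrt K\gamma+\sigma K\sqrt{t\ell/N}.$$

*Step 4 (Contradiction).* For each $j\in J\setminus C$, some fold has $\theta_jy^k_j\le0$, whereas $\theta_j\hat\beta^k_j\ge\beta_{\min}/2$ by (E3). Hence $t\beta_{\min}^2/4\le KD^2$. It follows that $\beta_{\min}\lesssim K\gamma+\sigma\sqrt{K^3\ell/N}$. Since $K\le\kappa\ell$, this contradicts (5). □

*Proof of Theorem 3* The first claim follows from Proposition 11 with $W=U(\lambda)\cup J$. If $|U(\lambda)|\le s$, then $|U(\lambda)\setminus J|\le|J\setminus U(\lambda)|\le t(\lambda)$. For a starvation-free $\lambda$ this forces $t(\lambda)=0$, and then $U(\lambda)=J$. Since (5) implies Assumption 3, claims (i) and (ii) follow from Theorem 2. □

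## 4 On the computation of the recovering weights

Theorem 3 suggests examining models of increasing size and stopping when every excluded feature fails the sign test. Algorithm 1 does this. Its insertion and deletion steps, and the way we analyze them, follow known stepwise methods [13, 16]. The new element is the stopping rule.

Write $f(S)=\min\{F_0(y):\operatorname{supp}y\subseteq S\}$, and let $y_S$ be the minimizer.

> **Algorithm 1** Stepwise Search with a Biactive Stopping Rule
>
> **Require:** the $K$ folds and $\alpha$. Set $S\leftarrow\emptyset$ and $\tau\leftarrow f(\emptyset)$.
>
> 1. *Search.* While some $S'$ differing from $S$ in one index satisfies $f(S')+\tau|S'|\le f(S)+\tau|S|-\tau/2$, move to $S'$.
> 2. *Test.* Set the weights to zero on $S$, and large enough off $S$ to exclude those features. If some $j\notin S$ does not fail the sign test, set $\tau\leftarrow\tau/2$ and go to Step 1.
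> 3. *Output.* Minimize the quadratic (9) over $\mathbb R^S_+$, with $(S,\operatorname{sign}y_S)$ in place of $(J,\theta)$. Return these weights, extended by sufficiently large weights off $S$.

Each move requires at most $p$ small linear solves. Each test requires $K$ fits and $K$ adjoint solves on $S$. Step 3 is a convex quadratic program.

**Theorem 12** *Let Assumptions 1, 2 and (5) hold. With probability at least $e^{-\Lambda}-o(1)$, Algorithm 1 stops after*

$$O\Big(s\log\big(2+\|b\|^2/(N\beta_{\min}^2)\big)\Big)$$

*moves and tests, and returns a starvation-free local minimizer of $\Phi$ that recovers $\beta$.*

*Proof* Take $c=96\kappa^4$ and work on (E1)–(E4). Put $\pi=\|\Pi_0\|_\infty$ and $\tau_*=\beta_{\min}^2/(96\kappa^3)$. We follow the algorithm up to the first search with $\tau<\tau_*$. All these searches have $\tau\ge\min\{f(\emptyset),\tau_*/2\}$. Since w.h.p. $f(\emptyset)\ge\sigma^2/4$, (E3) and (5) give $\tau\ge16\kappa^3\pi^2$.

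For a set $S$, write $t'=|J\setminus S|$, $r=|S\setminus J|$ and $\Delta=y_S-\hat\beta^0$.

*Step 1 (The end of a search).* Suppose that a search ends at $S$ with $|S\cup J|\le6cs$. An insertion lowers $f$ by less than $3\tau/2$, and a deletion raises it by more than $\tau/2$. Comparing with changes of a single coefficient gives

$$|\nabla_jF_0(y_S)|^2\le6\kappa\tau\quad(j\notin S),\qquad(y_S)_j^2\ge\frac\tau{2\kappa}\quad(j\in S).$$

On $S\cup J$ we have $H_0\Delta=\nabla F_0(y_S)-\Pi_0$. The first term vanishes on $S$ and the second on $J$. Therefore

$$\frac{r\tau}{2\kappa}+\frac{t'\beta_{\min}^2}4\le\|\Delta\|^2\le4\kappa^2(6\kappa t'\tau+r\pi^2)\le24\kappa^3t'\tau+\frac{r\tau}{4\kappa}.$$

It follows that $r\le ct'$, and that $S=J$ if $\tau<\tau_*$. It also follows that $\|\Delta\|^2\le48\kappa^3t'\tau$. By convexity,

$$f(S)-f(J)\le\langle\nabla F_0(y_S),\Delta\rangle\le17\kappa^2s\tau.$$

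*Step 2 (Size and number of moves).* Let $\Psi(S)=f(S)-f(J)+\tau|S|$. We show by induction that every search starts with $\Psi\le2cs\tau$ and keeps $|S|\le4cs$. The bound on $\Psi$ holds initially because $f(J)\ge0$.

Whenever $|S\cup J|\le6cs$, strong convexity gives

$$f(S)-f(J)\ge-\sqrt r\,\pi\|\Delta\|+\frac{\|\Delta\|^2}{4\kappa}\ge-\kappa r\pi^2,$$

so $\Psi(S)\ge\tau|S|/2$. A move from a set of size at most $4cs$ stays in this range and lowers $\Psi$ by at least $\tau/2$. Hence the size stays at most $4cs$, and the search makes at most $4cs$ moves. Step 1 then applies at its end. After $\tau$ is halved, $\Psi\le(34\kappa^2+1+c)s\tau\le2cs\tau$, which closes the induction.

*Step 3 (No premature stop).* Suppose that a search ends at $S\ne J$. Then $t'\ge1$ and $r\le ct'$. The weights $\lambda$ used in the test satisfy $t(\lambda)\ge t'$, so Proposition 11 applies with $W=S\cup J$. The weights on $S$ remain zero along the path, so $(H_ku^k)_S=0$. By (4) and (10),

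$$\sum_k\sum_{j\notin S}u^k_jv^k_j>0.$$

Choose a positive term. By Lemma 10(i), $g^k_j=\lambda_j^\flat\operatorname{sign}u^k_j$. Thus $k$ is critical for $j$ and $g^k_jv^k_j\ge0$. Feature $j$ does not fail, and the algorithm continues.

*Step 4 (Stopping at $J$).* Some search ends at $J$, at the latest when $\tau<\tau_*$. By the proof of Theorem 2, with probability $e^{-\Lambda}-o(1)$ all noise features fail for both $\mu=0$ and $\mu=\theta\odot\lambda_J^*$. The algorithm then stops. Since $\operatorname{sign}\hat\beta^0_J=\theta$ by (E3), it returns $\lambda^*$, and Propositions 4(ii) and 8 apply. The number of searches is $O(\log(2+f(\emptyset)/\tau_*))$, and $f(\emptyset)=\|b\|^2/(2N)$. □

## 5 Comparison with global minimization and ridge weights

The sign test arises because a feature enters first in its critical folds. We now examine two situations in which it enters all folds together.

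For the second, put zero weights on $J$, admit one feature $j\notin J$ with the penalty $y_j^2/(2h)$, and exclude the rest. Let $\Phi_j^{\rm ridge}(h)$ be the resulting cross-validation error, where $h=0$ means $y_j=0$.

**Theorem 13** *Under Assumptions 1–3, the following hold w.h.p.*

*(i) No global minimizer of $\Phi$ recovers $\beta$.*

*(ii) The right derivative of $\Phi_j^{\rm ridge}$ at $0$ is negative for at least $0.3(p-s)$ indices $j\notin J$.*

*Proof* *Step 1 (Two frequent events).* For $z\in\mathbb R^K$ with mean $\bar z$, put

$$T=\sqrt K\,\bar z,\qquad V=\frac1{K-1}\sum_k(z_k-\bar z)^2,\qquad x_k=\frac1{K-1}\sum_{i\ne k}z_i.$$

Then $\langle x,z\rangle=T^2-V$, $\|x\|^2=T^2+V/(K-1)$ and $\|z\|^2=T^2+(K-1)V$. Consider the symmetric sets

$$B_1=\{3V+1\le T^2\le16\},\qquad B_2=\{V+0.01\le T^2\le16\}.$$

For a standard Gaussian $z$, the variable $T$ is standard normal and independent of $V$, and $\mathbb EV=1$. Thus $\mathbb P(B_1)\ge\frac12\mathbb P(7\le T^2\le16)>0$. The function $a\mapsto\mathbb P(T^2\ge a)$ is convex on $[0,\infty)$, so Jensen's inequality gives

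$$\mathbb P(B_2)\ge\mathbb P(T^2\ge1.01)-\mathbb P(T^2>16)>0.31.$$

On (E2), the conditional law of $z_j$ is within $o(1)$ of the standard Gaussian law in total variation, by Pinsker's inequality. By Lemma 1(i), w.h.p. some nonexceptional $z_j$ lies in $B_1$, and at least $0.3(p-s)$ nonexceptional $z_j$ lie in $B_2$.

For such $j$, let $\hat x=\hat g/(K-1)$, so that $g^k_j=\nu_j\sigma\hat x_k/\sqrt m$. Proposition 9 gives $\|\hat x-x\|\le3\sqrt K\rho$ and $\|\hat v-z_j\|\le\sqrt K\rho$. Since $\|x\|\lesssim1$, $\|z_j\|\lesssim\sqrt K$ and $K\rho\to0$,

$$\langle\hat x,\hat v\rangle=T^2-V+o(1),\qquad\|\hat x\|^2\le T^2+V+o(1),\qquad\|\hat x\|\,\|\hat v\|\lesssim\sqrt K.\tag{13}$$

*Step 2 (Proof of (i)).* Take $\mu=\theta\odot\lambda^*_J$ and a nonexceptional $j$ with $z_j\in B_1$. Let $\lambda'$ have weights $\lambda^*_J$ on $J$, weight zero at $j$, and large weights elsewhere. With $e=e_J^{k,j}$,

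$$y^k(\lambda')=y^k(\lambda^*)+\frac{g^k_j}{\langle e,H_ke\rangle}\,e.$$

Indeed, $|g^k_j|\lesssim\sigma\sqrt{\ell/N}+\gamma$ by (E1) and (E3), so the signs on $J$ are preserved and (2) holds.

The number $\langle e,H_ke\rangle$ is the minimum of $\langle w,H_kw\rangle$ over $w$ supported in $J\cup\{j\}$ with $w_j=1$. The same minimum for $\Sigma$ is $\nu_j^2$. By (E1), both $\langle e,H_ke\rangle$ and $\langle e,Q_ke\rangle$ equal $\nu_j^2(1+O(\delta))$. Expanding $L_k$ and using (13), we get

$$\frac N{\sigma^2}\big(\Phi(\lambda')-\Phi(\lambda^*)\big)=-\langle\hat x,\hat v\rangle+\tfrac12\|\hat x\|^2+O(\sqrt K\delta)\le\frac{3V-T^2}2+o(1)<0.$$

Every $\lambda$ that recovers $\beta$ satisfies $\Phi(\lambda)=\tilde\Phi(\lambda_J)\ge\Phi(\lambda^*)$. This proves (i).

*Step 3 (Proof of (ii)).* Take $\mu=0$. The ridge solution is $\hat\beta^k+h\,g^k_je_J^{k,j}+O(h^2)$. The derivative at zero is therefore

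$$-\frac1K\sum_kg^k_jv^k_j=-\frac{\nu_j^2\sigma^2}N\langle\hat x,\hat v\rangle.$$

By (13), it is negative for every nonexceptional $j$ with $z_j\in B_2$. □

## 6 Conclusions and future work

In the Gaussian regime studied here, the sign-consistency condition at biactive coordinates becomes a test of asymptotic level $2^{1-K}$ when the upper level is $K$-fold cross-validation. This gives a sharp threshold at $\log_2p$ folds for the existence of a starvation-free point with the true signs. Above the threshold and under (5), that point is w.h.p. the sparsest starvation-free point and can be computed from the data alone. Global minimization of the same objective loses it.

The results are asymptotic, and the logarithmic factors in Assumption 2 and (5) have not been optimized. We do not claim that an arbitrary descent method, such as the trust-region scheme of [1], reaches the recovering point. Finding conditions under which it does is a natural next problem, as are extensions to logistic losses and group penalties.

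## Appendix A Proof of Lemma 1

Rescaling the coordinates, we may assume $\Omega=I$. Note that $\sum_{j'}R_{jj'}^2\le\|R\|^2\le\kappa^4$.

(i) The indicator of $B$ is even, so its Hermite components of odd degree vanish. By (G3), the covariance of $1_B(z_j)$ and $1_B(z_{j'})$ is at most $R_{jj'}^2\,\mathbb P(z_j\in B)$. Summing over $j,j'$ gives the claim.

(ii) Let $Z$ be the number of unanimous $z_j$. If $\Lambda_0=0$, Markov's inequality suffices. Otherwise $2^K$ is of order $M$. We show that, for each fixed $q$, the $q$-th factorial moment of $Z$ tends to $\Lambda_0^q$. This implies convergence to the Poisson law with mean $\Lambda_0$.

The $K$ coordinates are independent. So the probability that $q$ given vectors are all unanimous is the sum, over the $2^q$ orthants, of the $K$-th power of the orthant probability for the corresponding submatrix of $R$. In fixed dimension, orthant probabilities are Lipschitz functions of the covariance on the convex compact set of matrices with spectrum in $[\kappa^{-2},\kappa^2]$.

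Call $j\ne j'$ *neighbors* if $|R_{jj'}|>K^{-2}$. Each index has at most $\kappa^4K^4$ neighbors.

*Case 1: tuples without neighbors.* There are $(1+o(1))M^q$ such ordered tuples of distinct indices. Each orthant has probability $2^{-q}(1+O(K^{-2}))$. Their total contribution is $(1+o(1))(M2^{1-K})^q$.

*Case 2: tuples whose neighbor graph has $a<q$ components.* There are $O(M^aK^{4q})$ of these. Keep two indices from one component and one index from each other component. The correlation of the pair is at most $1-\kappa^{-2}$ in absolute value. Hence each of its quadrants has probability at most

$$\frac14+\frac{\arcsin(1-\kappa^{-2})}{2\pi}<\frac12.$$

All other correlations among the kept indices are at most $K^{-2}$ in absolute value. Each orthant of the $a+1$ kept variables therefore has probability at most $2^{-a}\varrho$, for a constant $\varrho<1$ and large $K$. The total contribution is $O(M^aK^{4q}2^{-aK}\varrho^K)=o(1)$. □

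## Appendix B Proof of Lemma 6

*(E1).* Apply (G1) with $u$ a large multiple of $s\ell$. Take a union bound over the folds and the at most $(p+1)^{6cs}$ sets $W$. Each $H_k-\alpha I$ is an average of matrices $Q_i$, and $\alpha\le2/N$. We may therefore take $\delta\lesssim\sqrt{s\ell/m}$. Then $K\delta^2\lesssim K^2s\ell/N\to0$.

*(E2).* Given $A_J$, the vector $(\xi_k)_J$ is centered Gaussian with covariance $\sigma^2Q_{k,JJ}/m$, independently over $k$. Apply (G1) and (G2) with $u=2\log\ell$, and note that $Ke^{-u}\to0$. The last bound follows from Markov's inequality, because $\mathbb E\sum_k(\omega_k^2-1)^2=2K/m\to0$.

*(E3) and (E4).* Let $\bar\xi_k$ be the average of $\xi_i$ over the folds that enter $F_k$. Then

$$\hat\beta^k-\beta=H_{k,JJ}^{-1}(\bar\xi_k-\alpha\beta)_J,\qquad\Pi_k=H_k(\hat\beta^k-\beta)+\alpha\beta-\bar\xi_k,\qquad\Gamma_k=Q_k(\hat\beta^k-\beta)-\xi_k.$$

Condition on $A$ satisfying (E1), and restrict these vectors to any $W\supseteq J$ with $|W|\le6cs$. All three are Gaussian, with means of norm $\lesssim\alpha\|\beta\|\le\sigma/\sqrt N$. The first two have covariance $\lesssim(\sigma^2/N)I$. A union bound over coordinates and folds gives (E3).

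The vector $(\Gamma_k-\Pi_k)_W$ has covariance $\lesssim(\sigma^2/m)I$. The matrix with columns $e^{k,j}_C$, $j\in W\setminus C$, depends only on $A$. It has at most $(1+c)t$ columns and norm at most $1+4\kappa^2$. For a given $t$, there are at most $(p+1)^{(1+c)t}$ pairs $(C,W)$. Apply (G2) with $u$ a large multiple of $t\ell$, and sum the failure probabilities over $C,W,k,t$. This gives (E4). □

## Appendix C Proof of Proposition 9

Condition on $(A_J,\varepsilon)$ satisfying (E2). This fixes $\mu$ and the vectors $y^k:=\tilde y^k(\mu)$, $0\le k\le K$. Write $X=A_J$, $\zeta=\zeta_j$, and $H_k$ for $H_{k,JJ}$. Subscripts $k$ and $-k$ on $X,\zeta,b$ select the rows inside and outside fold $k$. Put $q_k=X_k^\top(b_k-X_ky^k)/m$.

By Lemma 7, (8) and $\|\mu\|\lesssim\gamma$,

$$\|y^k-\beta\|\lesssim\sigma\eta,\quad\|y^k-y^0\|\lesssim\frac{\sigma\eta}{\sqrt K},\quad\|q_k\|\lesssim\sigma\eta\sqrt K,\quad\|\mu+\alpha y^0\|\lesssim\gamma.\tag{C1}$$

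The first bound includes $k=0$. We also have $\|X_k\|\lesssim\sqrt m$ and $\|X\|\lesssim\sqrt N$. The matrix with columns $w_j$ has norm at most $\kappa^2$.

**Part 1: Training scores.** The definition of $y^k$ gives $X_{-k}^\top(b_{-k}-X_{-k}y^k)/n=\mu+\alpha y^k$. Hence

$$g^k_j=\langle w_j,\mu+\alpha y^k\rangle+\frac{\nu_j}n\langle\zeta_{-k},b_{-k}-X_{-k}y^k\rangle.$$

Adding and subtracting $y^0$ yields $\hat g_k=\chi_j+\sum_{i\ne k}z_{ji}+E_k$, where

$$\sigma\sqrt m\,\chi_j=\frac n{\nu_j}\langle w_j,\mu+\alpha y^0\rangle-\langle\zeta,X(y^0-\beta)\rangle,$$

$$\sigma\sqrt m\,E_k=\frac{n\alpha}{\nu_j}\langle w_j,y^k-y^0\rangle+\langle\zeta_k,X_k(y^0-\beta)\rangle-\langle\zeta_{-k},X_{-k}(y^k-y^0)\rangle.$$

By (C1) and $n\alpha\le2$, the variable $E_k$ is Gaussian with mean and standard deviation $O(\eta)$. The variable $\chi_j$ is Gaussian with standard deviation $O(\eta\sqrt K)$.

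**Part 2: Validation scores.** The restriction of $e_J^{k,j}$ to $J$ is

$$-w_j+\alpha H_k^{-1}w_j-\frac{\nu_j}nH_k^{-1}X_{-k}^\top\zeta_{-k}.$$

Since $v^k_j=\langle A_ke_J^{k,j},b_k-X_ky^k\rangle/m$, we obtain

$$\hat v_k-z_{jk}=-\frac{\langle\zeta_k,X_k(y^k-\beta)\rangle}{\sigma\sqrt m}+\frac{\sqrt m}\sigma\Big(\frac\alpha{\nu_j}\langle w_j,H_k^{-1}q_k\rangle-\frac1n\langle\zeta_{-k},X_{-k}H_k^{-1}q_k\rangle\Big).$$

By (C1), this variable is also Gaussian with mean and standard deviation $O(\eta)$.

**Part 3: Choice of $\rho$.** Let $\rho=C_0\eta\sqrt\ell+\ell^{-2}$, where $C_0\ge1$ is a large constant. Assumption 2 gives $K\rho\to0$. By the Gaussian tail bound and a union bound over $j$ and $k$, w.h.p.

$$|E_k|\le\rho,\qquad|\hat v_k-z_{jk}|\le\rho,\qquad|\chi_j-\mathbb E\chi_j|\le K\rho/2$$

for all $j\notin J$ and all $k$.

Call $j$ exceptional if $|\mathbb E\chi_j|>K\rho/2$. The expectation is conditional, so the exceptional set depends only on $(A_J,\varepsilon)$. By (C1) and the bound on the matrix $(w_j)$,

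$$\sum_{j\notin J}(\mathbb E\chi_j)^2\lesssim\frac{n^2\gamma^2}{\sigma^2m}\lesssim K(\bar s\eta^2+1).$$

The number of exceptional indices is therefore $\lesssim(\bar s\eta^2+1)/\rho^2\lesssim\bar s/\ell+\ell^4=o(p)$. □
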